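# Secrecy and Robustness against Active Attacks in a Class of Non-Linear Networks, and Order-Optimal Error Probability in Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an unknown linear network of rank $m_0$, the rate $C=m_0-m_1-m_2>0$ is known to be achievable with perfect secrecy and vanishing error when Eve injects at rate $m_1$ and wiretaps at rate $m_2$. We extend this theorem to unknown deterministic, memoryless, time-invariant networks that may be non-linear. The rank conditions become counting conditions; in particular, the network must carry $m_0$ symbols for every fixed value of the noise. One sequence of codes achieves the rate $C$ on all these networks with vanishing error and leakage, and leaks nothing on the linear ones.

Zero leakage on all of them costs strictly more. When Eve wiretaps at least one symbol and injects $m_5\ge1$ symbols, the capacity for average error is zero if $m_5>C$, and is within one bit of $C-m_5$ otherwise.

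For linear networks over $\mathbb F_q$ with $m_1\ge1$, we also determine the least average error of a perfectly secret code up to a constant factor. This holds for every length $n$ and every number of messages between $8q^{n\max\{C-m_1,0\}}$ and $q^{nC}$.

## I. Introduction

Secure network coding protects a message that a sender, Alice, transmits to a receiver, Bob, through a network to which an adversary, Eve, has partial access. Cai and Yeung [1] treated wiretapping, and the papers [2], [3] treated contamination. When both are present, suppose that the network is linear with rank $m_0$, and that Eve injects at rate $m_1$ and wiretaps at rate $m_2$. The optimal zero-error rate is then $m_0-2m_1-m_2$ [4]. For vanishing error, Yao, Silva, Jaggi, and Langberg [5] achieved the rate
$$C:=m_0-m_1-m_2$$
and proved a weak converse.

In an active attack, Eve uses her injections to influence what she wiretaps later. Hayashi, Owari, Kato, and Cai [6] showed that this gives her no additional information in a linear network. They deduced that the rate $C$ is achievable with perfect secrecy under every active attack, by a code that does not depend on the network (see also [7]). They also gave a non-linear network in which an active attack does help Eve. Later work treats non-linear node operations designed for a given network [8], overwriting adversaries under linear network coding [9], and corrupted nodes [10]. To our knowledge, the rate achievable by end-to-end coding over an unknown non-linear network has not been determined. Neither has the best error probability at a finite length, even for linear networks.

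This paper strengthens the coding theorem of [6] in three ways.

First, we remove linearity. We replace the rank conditions by the counting conditions (A1) and (A2) of Section II, and show that the rate $C$ remains achievable with vanishing error and leakage (Theorem 1). The same code is perfectly secret on linear networks, so this result contains the theorem of [6].

Second, we find the cost of perfect secrecy. It is governed by the dimension $D$ of a real function space attached to the network. The capacity for average error is $\max\{m_0-m_1-\log_qD,0\}$, up to a rounding term that vanishes when $D$ is a power of $q$ (Theorem 2). An active attack can raise $D$ by a factor close to the size of the injection alphabet.

Third, we return to linear networks with $m_1\ge1$. For $8q^{n\max\{C-m_1,0\}}\le S\le q^{nC}$, the least average error of a perfectly secret code with $S$ messages and length $n$ is
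$$\max\{Sq^{-nC},\,q^{-nC/2}\}$$
up to a constant factor (Theorem 3). We obtain the analogous result for the maximal error at rates bounded away from $C$. For fixed network parameters, these codes run in time polynomial in $n$.

Section II gives the model and a reduction lemma. Sections III, IV, and V prove the three theorems, and Section VI concludes. Two algebraic lemmas are proved in the appendices.

## II. Formulation of non-linear network and reduction lemma

### A. Single shot setting

Alice inputs $X\in\mathcal X:=\mathbb F_q^{m_3}$ and Eve injects $Z\in\mathbb F_q^{m_5}$. Bob and Eve observe
$$Y_B=f_B(X,Z)\in\mathbb F_q^{m_4},\qquad Y_E=f_E(X,Z)\in\mathbb F_q^{m_2}. \tag{1}$$
We assume $m_0\le\min\{m_3,m_4\}$, $m_1\le m_5$, and $C\ge1$. Logarithms have base $q$. Unless stated otherwise, constants depend only on $q,m_0,\dots,m_4$.

**Definition 1.** The network $(f_B,f_E)$ is *admissible* when the following hold.

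- **(A1)** For all $z$ and $y$, at most $q^{m_3-m_0}$ inputs $x$ satisfy $f_B(x,z)=y$.
- **(A2)** There are at most $q^{m_1}$ different maps among the maps $f_B(\cdot,z)$.

The map $f_E$ is arbitrary.

For example, take an acyclic network in which $m_0$ edges leave Alice, all paths end at Bob, and every intermediate node applies an arbitrary bijection from its incoming symbols to its outgoing symbols. Let Eve add noise on $m_1$ edges and wiretap $m_2$ edges. Then each $f_B(\cdot,z)$ is a bijection, and the network is admissible.

It would not suffice to impose (A1) only for $z=0$, because a node could then erase everything whenever $z\neq0$.

### B. Finite-length setting and reduction lemma

The same network is used $n$ times, and (1) is applied to each column of $X^n$ and $Z^n$. Eve knows the network, while Alice and Bob know only the parameters.

As in [6], a *strategy* is a map $\alpha$ from $Y_E^n$ to $Z^n$ that satisfies the *uniqueness condition*: for each $x^n$, exactly one $y$ solves $y=f_E(x^n,\alpha(y))$. Causal strategies, and in particular constant ones, satisfy it. Randomized strategies are mixtures of these.

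A *code* of size $S$ consists of input distributions $P_1,\dots,P_S$ on $\mathcal X^n$ and a decoder. Alice and Bob share no key. For a class of networks, we use the following criteria.

- $\varepsilon_{\rm av}$ is the largest error probability over networks and strategies, for a uniform message $M$.
- $\varepsilon_{\max}$ is the largest error probability over networks, strategies, and messages.
- The code is *perfectly secret* if, for every network and strategy, the law of $Y_E^n$ does not depend on the message. Since $Z^n=\alpha(Y_E^n)$, this accounts for all that Eve knows.

The model of [6] is
$$Y_B=K_BX+H_BZ,\qquad Y_E=K_EX+H_EZ,$$
where $K_B,H_B,K_E$ have ranks $m_0,m_1,m_2$ and $Y_E$ may have any dimension. By the uniqueness condition, $Y_E^n$ and $K_EX^n$ determine each other [6, Theorem 1]. We may therefore assume that
$$Y_E=RX,\qquad R\in\mathbb F_q^{m_2\times m_3},\quad \operatorname{rank}R=m_2,$$
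with an arbitrary map $\alpha$. We call such a network *linear*. It is admissible.

Call a product subset of $\mathcal X^n$ a *box*. For any network and strategy, $Y_E^n=y$ holds exactly when $X^n$ lies in
$$B_y:=\prod_{t=1}^n\{x\in\mathcal X: f_E(x,\alpha(y)_t)=y_t\}. \tag{2}$$
These $q^{m_2n}$ boxes, some possibly empty, partition $\mathcal X^n$.

**Definition 2.** Let $V(f_E)\subset\mathbb R^{\mathcal X}$ be the span of the indicator functions of the sets $\{x:f_E(x,z)=y\}$, over all $z$ and $y$. Its dimension is the *leakage dimension* of the network.

A linear network has leakage dimension $q^{m_2}$. In general, the indicators for each $z$ sum to $1$, so the leakage dimension is at most
$$D^*:=1+q^{m_5}(q^{m_2}-1).$$

**Lemma 1 (Reduction).** A code is perfectly secret on a network if and only if, for every $\varphi\in V(f_E)^{\otimes n}$, the expectation of $\varphi$ under $P_m$ does not depend on $m$.

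*Proof.* The indicator of each box (2) belongs to $V(f_E)^{\otimes n}$. Conversely, the indicators of the boxes arising from constant strategies span this space. ∎

## III. Asymptotic setting with secrecy and robustness

The theorem to be improved is the following.

**Proposition 1** ([6, Theorem 2]). There is a sequence of codes with rate tending to $C$ that is perfectly secret and has vanishing error, uniformly over linear networks and strategies.

**Theorem 1.** There is a constant $c$ with the following property. Let $n\ge1$ and $1\le S\le q^{nC}$, and put $\delta:=(n^2Sq^{-nC})^{1/3}$. There is a code of length $n$ and size $S$ such that, for every $m_5$, every admissible network, and every strategy:

1. each message is decoded with error probability at most $c\delta$;
2. the laws of $Y_E^n$ under any two messages are within total variation distance $c\delta$;
3. these laws are identical if the network is linear.

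For any message distribution and $c\delta\le1/2$, item 2 and the continuity of entropy give
$$I(M;Y_E^n)\le c\delta m_2n+h_2(c\delta),$$
where $h_2$ is the binary entropy. Hence the choice $\log S=nC-\lceil8\log n\rceil$ makes both the error and the leaked information vanish, and this implies Proposition 1. At any fixed rate below $C$, both vanish exponentially.

We need some notation and one lemma. Let $\mu$ be the uniform distribution on $\mathcal X^n$. Let $\mathcal F$ be the set of all maps $x^n\mapsto f_B(x^n,z^n)$, over all admissible networks and all $z^n$. By (A2), $|\mathcal F|\le c_0q^{m_1n}$, where $c_0$ is the number of $q^{m_1}$-tuples of maps $\mathcal X\to\mathbb F_q^{m_4}$. Put
$$p:=c_0q^{-(m_0-m_1)n}.$$
An output is *compatible* with $x'\in\mathcal X^n$ if it equals $F'(x')$ for some $F'\in\mathcal F$. For $F\in\mathcal F$, write $x\to_Fx'$ if $F(x)$ is compatible with $x'$. By (A1), each fiber of a map in $\mathcal F$ has measure at most $q^{-m_0n}$. Thus
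$$\mu\{x':x\to_Fx'\}\le p\ \text{ for all }x,\qquad \mu\{x:x\to_Fx'\}\le p\ \text{ for all }x'. \tag{3}$$

**Lemma 2.** Let $Tp\le1$, let $x_1,\dots,x_T$ be independent with law $\mu$, and fix $I\subset\{1,\dots,T\}$. With probability at least $1-e^{-n^2+O(n)}$, the following holds for all admissible networks and strategies. The number of $i\in I$ for which Bob's observation on input $x_i$ is compatible with some $x_j$, $j\notin I$, is at most
$$4|I|Tp+3n^2q^{m_2n}.$$

*Proof.* For independent $\xi_i\in[0,1]$, the inequality $\mathbb Ee^{\xi_i}\le e^{2\mathbb E\xi_i}$ gives
$$\Pr\Big\{\sum\xi_i\ge2\sum\mathbb E\xi_i+n^2\Big\}\le e^{-n^2}. \tag{4}$$
Fix a box $B$ and $F\in\mathcal F$. Let $U$ be the set of $x\in B$ such that $x\to_Fx_j$ for some $j\notin I$.

By (3), the independent variables $\mu\{x\in B:x\to_Fx_j\}$ lie in $[0,p]$ and have mean at most $p\mu(B)$. So (4) gives
$$\mu(U)\le2Tp\,\mu(B)+pn^2$$
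except with probability $e^{-n^2}$. The points $x_i$ with $i\in I$ are independent of $U$. By (4) again, except with probability $e^{-n^2}$, the number of them in $U$ is at most
$$2|I|\mu(U)+n^2\le4|I|Tp\,\mu(B)+3n^2. \tag{5}$$
There are only $2^{|\mathcal X|n}|\mathcal F|=e^{O(n)}$ pairs $(B,F)$, so (5) holds for all of them with the stated probability.

For any strategy, Bob's observation on $B_y$ is given by the single map $f_B(\cdot,\alpha(y))\in\mathcal F$. Summing (5) over $y$ proves the lemma. ∎

*Proof of Theorem 1.* We may assume that $\delta$ is below a small constant, which forces $n$ to be large. Otherwise a constant encoder suffices for large $c$.

**Step (1): Robustness.** Put $L:=\lceil n^2q^{m_2n}/\delta^2\rceil$ and $T:=SL$. Then $Tp\le2c_0\delta\le1$. Draw $T$ independent codewords from $\mu$ and give $L$ of them to each message. Let $Q_m$ be the empirical distribution of the codewords of message $m$.

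Bob outputs the message of the first codeword compatible with his observation. The transmitted codeword is always compatible. Apply Lemma 2 to each of the $S$ index sets. With probability tending to one, the error under every $Q_m$, network, and strategy is at most $8c_0\delta+3\delta^2$.

**Step (2): Small leakage.** For a box $B$, put $\nu(B):=\max\{\mu(B),q^{-m_2n}\}$. By Bernstein's inequality,
$$|Q_m(B)-\mu(B)|\le\delta\nu(B) \tag{6}$$
fails with probability at most $2e^{-L\delta^2\nu(B)/3}\le2e^{-n^2/3}$. There are $e^{O(n)}$ pairs $(m,B)$. We can therefore fix a codebook that satisfies Step (1) and all the inequalities (6).

For any strategy, $\sum_y\nu(B_y)\le2$. Hence the law of $Y_E^n$ under $Q_m$ is within distance $\delta$ of its law under $\mu$.

**Step (3): Zero leakage on linear networks.** List the $m_2\times m_3$ matrices of rank $m_2$ as $R_1,\dots,R_r$. Let $E_i$ be the operator that averages a function over each fiber of $x^n\mapsto R_ix^n$. It is convolution with the uniform distribution on a subgroup. So the $E_i$ commute, are idempotent, and do not increase the supremum norm.

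Put $h_m:=Q_m/\mu-1$. Each fiber is a box of measure $q^{-m_2n}$, so (6) gives $\|E_ih_m\|_\infty\le\delta$. Define $\tilde h_m:=\prod_{i=1}^r(1-E_i)h_m$. Then $E_i\tilde h_m=0$ for every $i$, and
$$\|h_m-\tilde h_m\|_\infty=\Big\|\sum_{i=1}^r\prod_{j<i}(1-E_j)E_ih_m\Big\|_\infty\le\gamma:=2^r\delta<1.$$
Our encoder is
$$P_m:=\big(1+(1-\gamma)\tilde h_m\big)\mu.$$
The preceding bound shows that $P_m\ge(1-\gamma)Q_m$ pointwise. Since $E_i\tilde h_m=0$, the total mass of $P_m$ is one and $R_iX^n$ is exactly uniform under $P_m$. This proves item 3.

Finally, $P_m$ is within distance $\gamma$ of $Q_m$. Items 1 and 2 now follow from Steps (1) and (2). ∎

**Remark 1.** Since $m_5$ is unrestricted, extra components of $Z$ may select the wiretapped edges without affecting Bob. Items 1 and 2 therefore also hold when Eve chooses these edges anew at each transmission, based on her earlier observations. Re-selection of the edges was studied in [11] without injection.

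**Remark 2.** The paper [6] points out that the number of strategies is doubly exponential, and avoids a union bound over them by linearity. We take the union over boxes, of which there are only exponentially many. Lemma 2 adapts the random coding analysis for myopic adversaries [12], [9]. Step (2) is a covering argument of the kind used in [13].

## IV. Asymptotic setting with perfect secrecy

We next ask whether item 3 can be extended to non-linear networks. Fix $m_5$ and an integer $D$ with $q^{m_2}\le D\le D^*$. Consider the admissible networks of leakage dimension at most $D$. Let $C_{\rm p}(D)$ be the supremum of the rates achievable on this class with perfect secrecy and $\varepsilon_{\rm av}\to0$. For $D=D^*$, the class consists of all admissible networks.

**Theorem 2.** Put $\Gamma:=q^{m_0-m_1}$. If $D<\Gamma$, then
$$\log\frac\Gamma D\ \le\ C_{\rm p}(D)\ \le\ \log\min\Big\{\Big\lceil\frac\Gamma D\Big\rceil,\ \frac\Gamma D+\frac D{4\Gamma}\Big\}. \tag{7}$$
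If $D\ge\Gamma$, every perfectly secret code of size $S$ has $\varepsilon_{\rm av}\ge1-1/S$, so $C_{\rm p}(D)=0$.

The bounds (7) coincide when $D$ divides $\Gamma$. In particular, $C_{\rm p}(q^{m_2})=C$. Thus perfect secrecy costs nothing on non-linear networks in which the injection does not affect the wiretapped symbols.

The direct part uses the following lemma, which gives exact secrecy in exchange for a small decoding error.

**Lemma 3.** Let $x_1,\dots,x_T\in\mathcal X^n$, and let $\mathcal V$ be a $d$-dimensional space of real functions on $\mathcal X^n$ containing the constants. For every $S$, there is a pair $(M,J)$ on $\{1,\dots,S\}\times\{1,\dots,T\}$ with uniform marginals such that:

- $\mathbb E[\varphi(x_J)\mid M=m]$ does not depend on $m$, for every $\varphi\in\mathcal V$;
- $M$ can be recovered from $J$ with error probability at most $Sd/T$.

*Proof.* Consider the polytope of non-negative arrays $(w_{m,i})$ satisfying
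$$\sum_mw_{m,i}=1\quad\text{for all }i,\qquad \sum_iw_{m,i}\varphi(x_i)=\frac1S\sum_i\varphi(x_i)\quad\text{for all }m\text{ and }\varphi\in\mathcal V.$$
It contains the constant array $1/S$ and is defined by $T+Sd$ equations. So it has a vertex with at most $T+Sd$ non-zero entries. Every column $i$ has a non-zero entry, and hence at most $Sd$ columns have more than one.

Put $\Pr\{M=m,J=i\}:=w_{m,i}/T$. The choice $\varphi=1$ shows that $M$ is uniform, and the other assertions follow from the construction. ∎

*Proof of Theorem 2.*

**Step (1): Direct part.** Let $D<\Gamma$ and $0<2\eta<\log(\Gamma/D)$. Note that $\eta<C$. Put $T:=2^k$ with $k:=\lfloor n(m_0-m_1-\eta)\log_2q\rfloor$, and index $T$ random codewords by binary strings of length $k$.

Apply Lemma 2 to the $2k$ sets obtained by fixing one binary digit, and fix a codebook for which all its conclusions hold. For any two different indices $i,j$, one of these sets contains $i$ but not $j$. If Bob outputs the first compatible index, a uniform index is therefore decoded with error at most
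$$4kTp+6kn^2q^{m_2n}/T.$$
This tends to zero, uniformly over networks and strategies.

Let $\mathcal V$ be the sum of the spaces $V(f_E)^{\otimes n}$ over the class. Each $V(f_E)$ is spanned by indicators of subsets of $\mathcal X$, so the number of such spaces is at most a constant $c_1$. Thus $\dim\mathcal V\le c_1D^n$.

Apply Lemma 3 with $S:=\lfloor Tq^{-\eta n}/(c_1D^n)\rfloor$. To send $m$, Alice draws $J$ given $M=m$ and inputs $x_J$. By Lemma 1, this code is perfectly secret. Since $J$ is uniform, Bob recovers $J$, and then $M$, with vanishing average error. The rate tends to $\log(\Gamma/D)-2\eta$.

**Step (2): Networks for the converse.** Let $\bar x$ denote the first $m_0-m_1$ coordinates of $x$. Let $f_B$ output $\bar x$, then the next $m_1$ coordinates of $x$ with $z_1,\dots,z_{m_1}$ added, and then zeros. Under uniform noise, Bob learns only $\bar X^n$. Hence $M$ can be estimated from $\bar X^n$ with error at most $\varepsilon_{\rm av}$.

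Take any map $g:\mathbb F_q^{m_0-m_1}\to\{0,\dots,D-1\}$. As $D\le D^*$, we can split $\{1,\dots,D-1\}$ into groups indexed by $z\in\mathbb F_q^{m_5}$, each of size at most $q^{m_2}-1$. Label the members of each group by distinct non-zero vectors of $\mathbb F_q^{m_2}$. Let $f_E(x,z)$ be the label of $g(\bar x)$ if this value belongs to group $z$, and zero otherwise.

Then $V(f_E)$ is exactly the space of functions of $g(\bar x)$, so the network belongs to the class. By Lemma 1, the entire sequence $(g(\bar X_t))_{t\le n}$ is independent of $M$. If $D\ge\Gamma$, choose $g$ injective. This gives $\varepsilon_{\rm av}\ge1-1/S$.

**Step (3): Upper bound.** Let $D<\Gamma$. Fano's inequality and the independence just proved give, for every $g$,
$$(1-\varepsilon_{\rm av})\log S-\log2\le I(M;\bar X^n)\le\sum_{t=1}^nH(\bar X_t\mid g(\bar X_t)). \tag{8}$$
Choose $g_0$ whose fiber sizes $k_1,\dots,k_D$ differ by at most one. Average (8) over $g=g_0\circ\pi$, where $\pi$ runs through all permutations of $\mathbb F_q^{m_0-m_1}$. The quantity $H(U\mid g_0(U))$ is concave in the law of $U$, and the average law of $\pi(\bar X_t)$ is uniform. So each summand has average at most
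$$\sum_i\frac{k_i}\Gamma\log k_i\le\log\Big(\frac1\Gamma\sum_ik_i^2\Big).$$
Now $k_i\le\lceil\Gamma/D\rceil$. Also, the $k_i$ have variance at most $1/4$, so $\sum_ik_i^2\le\Gamma^2/D+D/4$. This proves (7). ∎

**Corollary 1.** Assume $m_2\ge1$ and $m_5\ge1$. Then $C_{\rm p}(D^*)<C$. If $m_5>C$, then $C_{\rm p}(D^*)=0$. If $m_5\le C$, then
$$C-m_5<C_{\rm p}(D^*)\le C-m_5+\log2.$$

*Proof.* We have $\Gamma=q^{C+m_2}$ and $\frac12q^{m_2+m_5}<D^*<q^{m_2+m_5}$. This gives the last two claims. For the first, suppose $D^*<\Gamma$. Since $D^*\ge\frac32q^{m_2}$,
$$\frac\Gamma{D^*}+\frac{D^*}{4\Gamma}<\frac23q^C+\frac14<q^C.\qquad ∎$$

When $m_5=m_1$, perfect secrecy thus lowers the capacity to about $\max\{m_0-2m_1-m_2,0\}$. The small leakage in Theorem 1 cannot be removed.

**Remark 3.** Let $g$ be the projection onto $m_2$ coordinates, which is a linear wiretap. Without perfect secrecy, (8) still holds once $I(M;Y_E^n)$ is added to its right side. Hence the rate $C$ of Theorem 1 is optimal. This is the converse argument of [5].

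**Remark 4.** The vertex count in Lemma 3 is standard in linear programming. The idea of meeting $d$ exact linear conditions by shrinking a code by a factor of about $d$ goes back to the use of Tverberg's theorem for quantum codes in [14]. Here the codeword must also remain uniformly distributed, because robustness depends on Eve's uncertainty.

## V. Finite-length setting for linear networks

In this section, all networks are linear and $m_1\ge1$. Put
$$N:=q^{nC},\qquad N_0:=q^{n\max\{C-m_1,0\}}.$$
The number $N_0$ corresponds to the zero-error rate of [4].

**Theorem 3.**

(a) Every perfectly secret code of length $n$ and size $S$ satisfies $1-\varepsilon_{\rm av}\le N/S$. If $S\ge8N_0$, it also satisfies
$$\varepsilon_{\rm av}\ge\frac1{32\sqrt N},\qquad \varepsilon_{\rm av}\,\varepsilon_{\max}\ge2^{-16}\min\Big\{\frac SN,1\Big\}. \tag{9}$$

(b) There is a constant $c\ge1$ such that, for all $n$ and $S\le N$, some perfectly secret code has
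$$\varepsilon_{\rm av}\le c\max\{S/N,\,N^{-1/2}\}.$$

(c) For each $\eta>0$ there is a constant $c_\eta$ such that, for all $n$ and $S\le N^{1-\eta}$, some perfectly secret code has
$$\varepsilon_{\max}\le c_\eta\sqrt{S/N}.$$

For fixed $q,m_0,\dots,m_4$ and $\eta$, the codes in (b) and (c) are encoded and decoded in time polynomial in $n$.

Since $\varepsilon_{\rm av}\le\varepsilon_{\max}\le1$, the bounds (9) match (b) and (c) up to constant factors whenever $S\ge8N_0$. The first statement of (a) is an exponential strong converse.

### A. Converse part

**Step (1): The attacks.** Put $r:=\min\{m_1,C\}$, and let $K_B$ deliver the first $m_0$ rows of $X^n$. Divide these rows into a block $W$ of $m_2$ rows, a block $U$ of $C-r$ rows, two blocks $A_1,A_2$ of $r$ rows each, and $m_1-r$ remaining rows. Then $U$ takes $N_0$ values and each $A_i$ takes $Q:=N/N_0$ values.

Eve reads $W$, which is independent of $M$ by secrecy. She adds uniform noise to the remaining rows, and attacks one of $A_1,A_2$. Let $e(m;w,u,a_1,a_2)$ be the probability, over that noise, that Bob does not output $m$ when he receives these blocks.

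Uniform noise on $A_2$ shows that some function $\hat m$ satisfies
$$\Pr\{\hat m(W,U,A_1)\ne M\}\le\varepsilon_{\rm av}. \tag{10}$$
For each $w$, this function takes at most $N$ values. Hence $1-\varepsilon_{\rm av}\le N/S$.

**Step (2): Symmetrization.** Assume $S\ge8N_0$. Given $(W,U)$, draw an independent copy $(M',A_1',A_2')$ of $(M,A_1,A_2)$. Then
$$\Pr\{M=M'\}\le\sum_{w,u}\max_mP(m,w,u)\le N_0/S\le1/8.$$
Fix $\lambda>0$. Given $(w,u)$, call a value $a$ of $A_i$ *heavy* if $\Pr\{A_i=a\mid w,u\}>\lambda/Q$.

A pair $(A_1,A_2)$ has one of four patterns of heaviness. By the Cauchy–Schwarz inequality, the two copies have the same pattern with probability at least $1/4$. So with probability at least $1/8$ they have the same pattern and $M\ne M'$. On this event,
$$e(M;W,U,A_1',A_2)+e(M';W,U,A_1',A_2)\ge1.$$
One of these two terms, restricted to the event, has expectation at least $1/16$. Exchanging the copies and the roles of $A_1,A_2$ if necessary, we may assume that it is the first, which we abbreviate to $e$. Equality of the patterns gives
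$$\frac1{16}\le\mathbb E[e\,\mathbf 1\{A_1'\text{ is not heavy}\}]+\mathbb E[e\,\mathbf 1\{A_1\text{ is heavy}\}]. \tag{11}$$
Comparison with uniform noise on $A_1$ bounds the first term by $\lambda\varepsilon_{\rm av}$. The second term equals
$$\Sigma:=\sum_wP(w)\sum_{(u,a):\,a\text{ heavy}}\ \sum_{a'}\Pr\{A_1=a'\mid w,u\}\,\rho(u,a,a'\mid w).$$
Here $\rho(u,a,a'\mid w)$ is the probability, given $W=w$, that $(U,A_1)=(u,a)$ and Bob errs when Eve adds the fixed shift $a'-a$ to $A_1$.

**Step (3): First bound.** For each $w$, there are at most $N/\lambda$ heavy pairs $(u,a)$. Eve may use the best shift for each $w$, so $\Sigma\le N\varepsilon_{\rm av}/\lambda$. Taking $\lambda=\sqrt N$ in (11) gives the first inequality of (9).

**Step (4): Second bound.** By (10), the event $M\ne\hat m(W,U,A_1)$ contributes at most $\varepsilon_{\rm av}$ to $\Sigma$. Let $k(m,w)$ be the number of heavy pairs with $\hat m(w,u,a)=m$. Let $\epsilon(m,w)$ be the error probability of the best shift given $M=m$ and $W=w$. Conditionally on $(m,w)$, the remaining contribution is at most
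$$\min\{1,\,k(m,w)\epsilon(m,w)\}\le\sqrt{k(m,w)\epsilon(m,w)}.$$
Independence of $M$ and $W$ gives $\mathbb Ek(M,W)\le N/(\lambda S)$. Also $\mathbb E\epsilon(M,W)\le\varepsilon_{\max}$, since the worst strategy in $\varepsilon_{\max}$ may depend on the message. By Cauchy–Schwarz and (11),
$$\frac1{16}\le(\lambda+1)\varepsilon_{\rm av}+\sqrt{\frac{N\varepsilon_{\max}}{\lambda S}}.$$
If $\varepsilon_{\rm av}\le1/64$, the choice $\lambda=1/(64\varepsilon_{\rm av})$ gives $\varepsilon_{\rm av}\varepsilon_{\max}\ge2^{-16}S/N$. Otherwise $\varepsilon_{\rm av}\varepsilon_{\max}\ge2^{-12}$. This proves (a). ∎

### B. Direct part

Bob will try every hypothesis about the network. Lemma 4 ensures that each hypothesis yields an invertible affine image of Alice's data. Lemma 5 provides a check that detects such changes.

Let $\mathbb A$ be the algebraic closure of $\mathbb F_q$. Let $\Theta$ be the finite set of pairs $(K,\mathcal H)$, where $K\in\mathbb F_q^{m_4\times m_3}$ has rank $m_0$ and $\mathcal H\subset\mathbb F_q^{m_4}$ is a subspace of dimension $m_1$.

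**Lemma 4.** There are matrices $G_0\in\mathbb A^{m_3\times m_2}$, $G_1\in\mathbb A^{m_3\times C}$, and $\Psi_\theta\in\mathbb A^{C\times m_4}$ for $\theta\in\Theta$ with the following properties. They hold for all $\theta=(K,\mathcal H)$, all $K'\in\mathbb F_q^{m_4\times m_3}$ of rank $m_0$, and all $R\in\mathbb F_q^{m_2\times m_3}$ of rank $m_2$.

- **(B1)** $RG_0$ is invertible. Write $\Lambda_R:=I-G_0(RG_0)^{-1}R$.
- **(B2)** $\Psi_\theta\mathcal H=0$, $\Psi_\theta KG_0=0$, and $\Psi_\theta KG_1=I$.
- **(B3)** $\Psi_\theta K'\Lambda_RG_1$ is invertible.

**Lemma 5.** For each $\ell\ge1$, there are a polynomial map $f:\mathbb A^{C\times\ell}\times\mathbb A^C\to\mathbb A^C$ and an integer $\beta$ with the following property. For all $v,v'\in\mathbb A^{C\times\ell}$, $A\in GL_C(\mathbb A)$, and $a,b\in\mathbb A^C$, at most $\beta$ vectors $u\in\mathbb A^C$ satisfy
$$f(v',Au+a)=Af(v,u)+b,\qquad (v',Au+a)\ne(v,u). \tag{12}$$

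*Proof of Theorem 3 (b) and (c).*

**Step (1): Code construction.** Fix $\ell$. Let $\mathbb K$ be a finite extension of $\mathbb F_q$ containing all entries and coefficients in Lemmas 4 and 5. It does not depend on $n$. Put
$$n':=\lfloor n/[\mathbb K:\mathbb F_q]\rfloor,\qquad \kappa:=|\mathbb K|^C,\qquad N':=\kappa^{n'}.$$
Then $N/\kappa\le N'\le N$. By grouping entries, we regard each row as $n'$ elements of $\mathbb K$. Alice sends zeros in the leftover columns, and Bob ignores them. The channel equations remain valid over $\mathbb K$.

By enlarging the constants, we may assume that $n$ is large and $S\le N'$. Choose integers $h,s$ with
$$0\le s\le h,\qquad h+s\le n'\le(\ell+1)h,\qquad S\le\kappa^{n'-s}. \tag{13}$$
Identify the degree-$h$ extension $\mathbb L$ of $\mathbb K$ with the row space $\mathbb K^h$.

Write $\xi\in\mathbb K^{C\times n'}$ as $[v\ u\ t]$, where the blocks have $n'-h-s$, $h$, and $s$ columns. Then $u\in\mathbb L^C$, and $v\in\mathbb L^{C\times\ell}$ after padding with zero columns. Call $\xi$ *valid* if $t$ consists of the first $s$ columns of $f(v,u)\in\mathbb K^{C\times h}$.

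Order the $\kappa^{n'-s}$ valid matrices lexicographically by $(v,u)$, and give each message $L:=\lfloor\kappa^{n'-s}/S\rfloor$ consecutive ones. Alice chooses $\xi$ uniformly among those of her message and sends
$$X=G_0\Xi+G_1\xi,$$
where $\Xi\in\mathbb K^{m_2\times n'}$ is uniform and independent. Bob computes $\Psi_\theta Y_B$ for all $\theta$, and outputs the message of the first valid result. If that result belongs to no message, his output is arbitrary.

**Step (2): Secrecy.** By (B1), $W:=RX$ is uniform and independent of $(M,\xi)$. So the code is perfectly secret.

**Step (3): Error probability.** By (B2), the hypothesis $\theta=(K_B,\operatorname{Im}H_B)$ returns $\xi$. An error therefore requires a valid result different from $\xi$.

We have $X=G_0(RG_0)^{-1}W+\Lambda_RG_1\xi$, and the noise is a function of $W$. Thus, for every $\theta$,
$$\Psi_\theta Y_B=A\xi+[\Delta_v\ \Delta_u\ \Delta_t].$$
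Here $A\in GL_C(\mathbb K)$ is fixed, by (B3), and the three shifts are functions of $W$.

Fix $W$, $v$, and $\theta$. If the result is valid and differs from $\xi$, then $u$ satisfies (12) with $v'=Av+\Delta_v$, $a=\Delta_u$, and some $b\in\mathbb K^{C\times h}$ whose first $s$ columns equal $\Delta_t$. There are $\kappa^{h-s}$ such $b$.

Put $\beta':=|\Theta|\beta$. For each $W$ and $v$, at most $\beta'\kappa^{h-s}$ of the $\kappa^h$ values of $u$ cause an error. At least half of the valid matrices are used, and each message involves at most $L\kappa^{-h}+2$ values of $v$. Consequently,
$$\varepsilon_{\rm av}\le2\beta'\kappa^{-s},\qquad \varepsilon_{\max}\le\beta'\big(\kappa^{-s}+4\kappa^hS/N'\big). \tag{14}$$

**Step (4): Parameters.** For (b), take $\ell=2$ and $h=\lfloor n'/2\rfloor$. Let $s\le h$ be the largest integer with $\kappa^s\le N'/S$. Then (13) holds, and $\kappa^{-s}\le\kappa\max\{S/N',N'^{-1/2}\}$. So (14) gives (b).

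For (c), take $\ell=\lceil3/\eta\rceil$ and $s=h=\lfloor\frac12\log_\kappa(N'/S)\rfloor$. For large $n$ we have $h\ge\eta n'/3$, so (13) holds. Then (14) gives $\varepsilon_{\max}\le\beta'(\kappa+4)\sqrt{S/N'}$.

The matrices of Lemma 4 and the map $f$ are independent of $n$. Encoding and decoding need $O(1)$ operations in $\mathbb L$, $O(n)$ operations in $\mathbb K$, and arithmetic on integers of $O(n)$ digits. The field $\mathbb L$ can be constructed in polynomial time [15]. ∎

**Corollary 2.** Let $c\,q^{-n\min\{C/2,\,m_1\}}\le\varepsilon\le1/2$. The largest size $S$ of a perfectly secret code with $\varepsilon_{\rm av}\le\varepsilon$ satisfies
$$\log S=nC-\log(1/\varepsilon)+O(1),$$
uniformly in $n$ and $\varepsilon$.

*Proof.* By (b), the size $\lfloor\varepsilon N/c\rfloor\ge1$ is achievable. Conversely, if $S<8N_0$, then $S\le8\varepsilon N$. Otherwise (a) gives $\min\{S,N\}\le2^{16}\varepsilon N$ and $S\le2N$, so $S\le2^{17}\varepsilon N$. ∎

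**Remark 5.** The construction of [6] gives up at least $\sqrt n$ symbols, and the error bound in [5] requires the field size to grow with $n$. Corollary 2 holds over every fixed field. On the other hand, the algorithms of [5] are polynomial in the network parameters as well, which ours are not.

**Remark 6.** Masking by $G_0\Xi$ is the coset coding of [1], [4]. Filtering a list of candidates by an algebraic manipulation detection code [16] is used in [17], [18]. Lemma 5 extends this check from shifts to the affine maps caused by an unknown $K_B$, and its proof follows the generic polynomial method of [19], [20].

For detection, square-root lower bounds come from combining a random attack with a guessing attack; see [21, Theorem 3.5]. Section V-A carries this idea over to correction by an arbitrary decoder. A related lower bound for parallel channels appears in [22].

## VI. Conclusion

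We have shown that the rate $m_0-m_1-m_2$ requires only the counting conditions (A1) and (A2) when a vanishing leakage is allowed. Under perfect secrecy, $m_2$ is replaced by the logarithm of the leakage dimension, up to rounding, and an active attack on a non-linear network can increase this dimension. For linear networks, we have found the order of the optimal error probability in the ranges stated in Theorem 3.

The codes of Theorems 1 and 2 are not explicit. We have not closed the gap in (7) when $D$ does not divide $\Gamma$, nor determined the order of the maximal error when the rate tends to $C$.

## Appendix A. Proof of Lemma 4

We choose $G_0$, $G_1$, and $\Psi_\theta$ in this order. Each choice must meet finitely many non-empty Zariski open conditions. These can be met simultaneously because $\mathbb A$ is infinite. All spaces are taken over $\mathbb A$.

Fix $\theta=(K,\mathcal H)$, $K'$, and $R$, and let $\Pi$ be the quotient map modulo $\mathcal H$. The space $\Pi K'(\operatorname{Ker}R)$ has dimension at least $m_0-m_2-m_1=C$. Fix a $C$-dimensional subspace $V$ of it.

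The image of $\Pi K$ has dimension at least $C+m_2$. Hence the condition that the columns of $\Pi KG_0$ be independent modulo $V$ is non-empty and open. So is (B1). Choose $G_0$ to meet all these conditions.

Let $\pi_\theta$ be the quotient map modulo $\mathcal H+\operatorname{Im}KG_0$. The space $V$ embeds in this quotient, and $\Lambda_R$ is a projection onto $\operatorname{Ker}R$. Thus $\pi_\theta K'\Lambda_R$ has rank at least $C$. The map $\pi_\theta K$ also has rank at least $m_0-m_1-m_2=C$. Choose $G_1$ so that all the maps $\pi_\theta K'\Lambda_RG_1$ and $\pi_\theta KG_1$ are injective.

Finally, for each $\theta$, choose a linear map $\Psi'_\theta$ from the quotient to $\mathbb A^C$ whose composition with each of these injections is invertible. Then
$$\Psi_\theta:=(\Psi'_\theta\pi_\theta KG_1)^{-1}\Psi'_\theta\pi_\theta$$
satisfies (B2) and (B3). ∎

## Appendix B. Proof of Lemma 5

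We use three standard facts of algebraic geometry.

- If all fibers of a morphism $X\to Y$ have dimension at most $e$, then $\dim X\le\dim Y+e$.
- If $Y$ is irreducible, some fiber of $X\to Y$ is empty or has dimension at most $\dim X-\dim Y$.
- Any $C$ polynomials of degree at most $k$ in $C$ variables have at most $k^C$ isolated common zeros (Bézout's inequality).

Let $\Omega$ be the variety of parameters $\omega=(v,v',A,a,b)$, and put $j:=\dim\Omega+1$. Let $\mathcal P$ be the affine space of polynomial maps $f$ of degree at most $2j$. Call $(u_1,\dots,u_j)$ *separated* for $\omega$ if the $2j$ points $(v,u_i)$ and $(v',Au_i+a)$ are distinct. Let $\mathcal I$ be the locally closed set of all $(f,\omega,u_1,\dots,u_j)$ such that the tuple is separated and each $u_i$ satisfies (12).

By interpolation, the values of $f$ at $2j$ distinct points can be prescribed freely. For a fixed $\omega$ and a fixed separated tuple, the equations therefore impose $Cj$ independent affine conditions on $f$. Hence
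$$\dim\mathcal I\le(\dim\Omega+Cj)+(\dim\mathcal P-Cj)=\dim\Omega+\dim\mathcal P.$$
Fix an $f$ whose fiber in $\mathcal I$ is empty or has dimension at most $\dim\Omega<j$.

Suppose that (12) has infinitely many solutions for some $\omega$. The solution set is locally closed, so it has an irreducible component $\gamma$ of positive dimension. Since $A$ is invertible, we can choose a separated tuple from $\gamma$ one point at a time, excluding only finitely many points at each step. The separated tuples thus form a non-empty open subset of the irreducible variety $\gamma^j$. This subset has dimension at least $j$, which contradicts the choice of $f$.

Each solution set is therefore finite. It is open in the zero set of the $C$ equations in (12), so its points are isolated zeros. Bézout's inequality gives the lemma with $\beta=(2j)^C$. ∎
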